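\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Roll}{\operatorname{Roll}}
\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\PAC}{\operatorname{PAC}}
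\newcommand{\nil}{\langle\rangle}
\newcommand{\E}{\mathbb{E}}

\newtcolorbox{questionbox}[1][]{
  colback=white,colframe=black!45,boxrule=0.6pt,arc=2pt,
  fonttitle=\bfseries,coltitle=black,title=#1}

\title{The Sample Complexity of Learning Autoregressive Chain-of-Thought with Multiple Valid Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the length-free sample complexity of autoregressive
Chain-of-Thought learning does not extend from one valid next action to two.
Suppose that a local rule assigns a set of valid actions to each state, that
each training prompt comes with all of its valid traces, and that the learner
must output one valid trace of length \(T\).  If the local class has
leave-one-out error \(d/n\) and its sets are singletons, then
\(O(d/\varepsilon)\) examples suffice by a theorem of Li.  We construct classes
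with the same local error and at most two valid actions per state for which
every learner needs
\[
        \Omega\!\left(\frac d\varepsilon
        \left(\frac{T}{\log^2T}\right)^{1/7}\right)
\]
examples.  If trace lengths are unbounded, the rollout of such a class need not
be learnable at all.  With no limit on the number of valid actions, we show
that the worst-case sample complexity is \(\Theta(dT^2/\varepsilon)\).

The two-action lower bound uses witness trees, which run a fingerprinting
attack along the learner's own output while keeping every individual step easy
to learn.  This dependence on the output is essential: if the \(T\) states are
fixed in advance, two valid actions cost a factor of at most \(O(\log T)\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A long Chain-of-Thought is statistically no harder to learn than a single
step.  This is the theorem of \citet{Li2026}: if a class \(\cH\) of next-action
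rules is rolled out autoregressively, then entire traces can be learned from
\(O((\DSdim(\cH)+\log(1/\delta))/\varepsilon)\) examples, for any action space
and any trace length.  Here \(\DSdim\) is the Daniely--Shalev-Shwartz
dimension.

The theorem assumes that every state has exactly one correct next action.
Reasoning tasks seldom have this property.  A partial proof or program can
usually be continued in several correct ways, and any correct completion is
acceptable.  One might expect this freedom to be harmless, particularly if the
training data list every correct completion.  However, the states that the
learner must handle now depend on its own earlier choices, and those choices
depend on the training sample.  We show that this dependence has a polynomial
cost.

\paragraph{Problem formulation.}
States have the form \((e,u)\in\cE\times\cA^*\), where \(e\) is an environment,
such as a prompt, and \(u\) is the history of actions.  A local rule \(h\) maps
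each state to a nonempty set of valid actions.  The \emph{width} of a class
\(\cH\) is the largest size of these sets.  The rollout \(\Roll_T(h)\) maps a
start state to the set of length-\(T\) traces whose steps are all valid.  A
training example reveals this whole set, and a test prediction is correct if it
belongs to the set.  Lower bounds under this supervision also apply to learners
that receive a single demonstration, or may query a step verifier, on each
training prompt.

We measure the difficulty of one step directly.  The class \(\cH\) has
\emph{leave-one-out bound} \(d\) if, on any \(n\) states, a valid action at each
state can be predicted from the valid sets at the other states with at most
\(d\) expected mistakes in total.  This gives local sample complexity
\(O(d/\varepsilon)\) under every distribution on states.  At width one, the best
such \(d\) lies between \(\DSdim(\cH)/2\) and \(\DSdim(\cH)\), so it is the
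benchmark of \citet{Li2026} up to a factor of two.

\paragraph{Earlier bounds and the uniqueness question.}
For a unique correct trace, \citet{Joshi2025} proved a bound that is
logarithmic in \(T\), and \citet{HannekeMehalelMoran2026} removed the dependence
on \(T\) for finite alphabets.  The optimal rate is due to \citet{Li2026}.
\citet{AltabaaLaffertyMontasser2026} then obtained a length-free rate by
bagging, with the graph dimension in place of \(\DSdim\).  The local problem is
known not to control the trace problem when intermediate steps are hidden
\citep{Joshi2025,HannekeMehalelMoran2026} or the generator is stochastic
\citep{DoronAradMehalelMossel2026}.  Neither difficulty is present here.

\citet{HannekeMehalelMoran2026} proposed extending the theory to large
alphabets and several correct outputs.  For a single step, such a theory was
developed by \citet{HannekeEtAl2026Multiple}, who characterize learnability
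when the sets of correct answers have bounded size.  They also show that the
direct extension of \(\DSdim\) to sets does not characterize learnability, which
is one reason we use the leave-one-out bound instead.  Their characterization
applies to a rollout class through the dimension of that class, and so leaves
open how the rollout compares with the local rule.

\begin{questionbox}[Question]
If a state may have several valid next actions, can a valid trace still be
learned from as few examples as a valid step?
\end{questionbox}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Valid actions per state & Lower bound & Upper bound & Source\\
\midrule
One & \(\Omega(d/\varepsilon)\) & \(O(d/\varepsilon)\) & \citet{Li2026}\\
At most two & \(\Omega\bigl(d\,(T/\log^2T)^{1/7}/\varepsilon\bigr)\)
 & \(O(dT/\varepsilon)\) & Theorem~\ref{thm:two}, Proposition~\ref{prop:upper-two}\\
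Any number & \(\Omega(dT^2/\varepsilon)\) & \(O(dT^2/\varepsilon)\)
 & Theorem~\ref{thm:quadratic}\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity, at constant confidence, of generating a
valid trace of length \(T\) from a local class with leave-one-out bound \(d\).}
\label{tab:rates}
\end{table}

\paragraph{Main results.}
The answer is negative already at width two; see Table~\ref{tab:rates}.  We
write \(n_{\PAC}^{\varepsilon}\) for the sample complexity at error
\(\varepsilon\) and failure probability \(1/24\).  The lower bounds hold for all
learners, with no restriction on their output or running time.

\begin{theorem}[Two valid actions force polynomial length dependence]
\label{thm:two}
There are universal constants \(c_0,T_0>0\) with the following property.  For
all integers \(d\ge2\) and \(T\ge T_0\), there is a finite class \(\cH\) of width
two with leave-one-out bound \(d\) such that, for all
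\(\varepsilon\in(0,1/24]\),
\[
        n_{\PAC}^{\varepsilon}(\Roll_T(\cH))
        \ge
        c_0\,\frac d\varepsilon\left(\frac{T}{\log^2T}\right)^{1/7}.
\]
\end{theorem}

Consequently, there is a width-two class with local error \(2/n\) whose rollouts
always halt and are not PAC learnable (Corollary~\ref{cor:unlearnable}).  We do
not determine the optimal exponent at width two; it lies between \(1/7\) and
\(1\).  For unrestricted width we obtain matching bounds.

\begin{theorem}[The optimal rate for unrestricted width]
\label{thm:quadratic}
Let \(d\ge1\) and \(T\ge2\) be integers.  Every class \(\cH\) with leave-one-out
bound \(d\) satisfies
\[
        n_{\PAC}^{\varepsilon}(\Roll_T(\cH))
        =O\!\left(\frac{dT^2}{\varepsilon}\right).
\]
Conversely, some finite class with leave-one-out bound \(d\) satisfies
\(n_{\PAC}^{\varepsilon}(\Roll_T(\cH))\ge dT^2/(96\varepsilon)\) for all
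\(\varepsilon\in(0,1/24]\).
\end{theorem}

The upper bound comes from forward training \citep{RossBagnell2010}: learn each
step to accuracy \(\varepsilon/T\), on a fresh sample.  At width one, both of the
resulting factors of \(T\) can be removed.  Theorem~\ref{thm:quadratic} shows
that in general neither can.

\paragraph{The key object.}
There are \(m\) prompts, and prompt \(k\) has a secret bit \(b_k\).  The pairs
\((k,0)\) and \((k,1)\) are its two \emph{versions}.  A \emph{witness tree}
attaches a set of versions to each node of a binary tree.  A node demands the
answer \(1\) if its set contains a version of every prompt, and demands \(0\) if
its set is empty.  Each prompt has its own witness tree.  Training on prompt
\(k\) reveals where the version \((k,b_k)\) occurs in the other trees, and
reveals nothing about where \((k,1-b_k)\) occurs in them.

The definition creates a useful asymmetry.  If a node demands \(1\) and training
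on prompt \(k\) fails to reveal a witness there, then the version of \(k\)
missing from the node is \((k,b_k)\).  Thus a node on which the training prompts
are uninformative would, as a training example itself, be informative about
all of them.

\paragraph{Proof overview.}
Theorem~\ref{thm:two} has a local half and a global half.  For the local half,
we turn the asymmetry above into a degeneracy bound for a graph of possible
configurations.  Orienting this graph gives a predictor with at most two
leave-one-out mistakes.

For the global half, we construct a random witness tree whose demands cannot
be met from the visible versions alone.  The tree proceeds in rounds.  In each
round the learner must answer the columns of a fingerprinting code, and its
answers become unusually correlated with some visible version.  The tree then
splits the versions by their correlation scores, separating that version from
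the hidden ones.  Eventually the group containing the hidden versions has no
visible member, and the learner must guess.

Fingerprinting codes are due to \citet{BonehShaw1998} and \citet{Tardos2008}.
The idea of repeatedly tracing and removing one sample comes from lower bounds
for adaptive data analysis \citep{HardtUllman2014,SteinkeUllman2015}.  In those
attacks the tracer uses information withheld from the learner, an asymmetry
examined by \citet{Elder2016} and \citet{NissimStemmerTsfadia2023}.  Our learner
sees its part of every branch before it outputs anything, so any secret used to
remove a version could leak through the branches it does not take.  We handle
this by using only the learner's answers and a version's own data to place that
version in a group.  The learner can also choose among exponentially many
codes, so we prune the code until it is secure conditional on \emph{every}
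possible view.

\paragraph{Why fixed lists are not enough.}
\citet{Li2026} also treats full-label multi-instance learning, where the \(T\)
local instances are given as a list, and obtains the same rate as for rollout.
At width two these problems separate.  Lists can be learned from
\(O(d\log(2T)/\varepsilon)\) examples (Proposition~\ref{prop:upper-two}).  The
polynomial cost in Theorem~\ref{thm:two} therefore comes from feeding the
learner's choices back into the state.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model.  Section~\ref{sec:reduction}
introduces witness trees and reduces Theorem~\ref{thm:two} to its two halves,
which are proved in Sections~\ref{sec:local} and~\ref{sec:global}.
Section~\ref{sec:quadratic} proves the quadratic lower bound.  The upper bounds
are in Appendix~\ref{app:upper}.

\section{Set-valued rollout and learning preliminaries}
\label{sec:model}

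Environment and action spaces are countable.  We write \([n]=\{1,\ldots,n\}\)
and \(\nil\) for the empty string.  For a state
\(x=(e,u)\in\cX=\cE\times\cA^*\) and a string \(y\), put \(x\cdot y=(e,uy)\).  The
state \((e,\nil)\) is the \emph{root} of environment \(e\).

\subsection{The valid-trace model}

\begin{definition}[Set-valued rules and rollout]
A local rule is a map \(h\) from \(\cX\) to the nonempty subsets of \(\cA\).  A
string \(a_1\cdots a_t\) is \emph{valid from \(x\)} if
\(a_s\in h(x\cdot a_1\cdots a_{s-1})\) for all \(s\le t\).  Let \(\Roll_T(h)(x)\)
be the set of strings of length \(T\) that are valid from \(x\), and let
\(\Roll_T(\cH)=\{\Roll_T(h):h\in\cH\}\).  For \(\tau:\cE\to\mathbb N\), define
\(\Roll_\tau\) in the same way, using length \(\tau(e)\) in environment \(e\).
\end{definition}

Every valid string has a valid extension.  Hence \(\Roll_T(h)(x)\) determines
\(h(x\cdot u)\) for every \(u\) that is valid from \(x\) and shorter than \(T\).

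\begin{definition}[PAC sample complexity]
Let \(\cF\) be a class of maps from \(\cX\) to nonempty subsets of a label space
\(\cY\).  A learner receives \((x_j,f(x_j))_{j\le n}\), where \(f\in\cF\) and the
\(x_j\) are drawn independently from a distribution \(\cD\).  It may use
randomness, and it returns \(G:\cX\to\cY\).  The error of \(G\) is
\(\cD\{x:G(x)\notin f(x)\}\).  We let \(n_{\PAC}^{\varepsilon}(\cF)\) be the least
\(n\) for which some learner has error at most \(\varepsilon\) with probability at
least \(23/24\), for all \(f\) and \(\cD\).  It is \(\infty\) if there is no such
\(n\).
\end{definition}

\begin{definition}[Leave-one-out bound]
\label{def:loo}
A leave-one-out rule receives states \(x_1,\ldots,x_n\), possibly with
repetitions, an index \(p\), and the sets \((h(x_j))_{j\ne p}\).  It outputs a
possibly random action \(\widehat a_p\).  The class \(\cH\) has leave-one-out
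bound \(d\) if some rule satisfies
\[
        \sum_{p=1}^n\Pr[\widehat a_p\notin h(x_p)]\le d
        \qquad\text{for all }n\ge1,\ x_1,\ldots,x_n\in\cX,\ h\in\cH.
\]
\end{definition}

Such a rule gives a \emph{local learner}: insert the query at a uniformly random
position among the \(n\) training states and apply the rule.  We draw all random
choices once, so the result is a function \(\cX\to\cA\).  By exchangeability, its
expected error is at most \(d/(n+1)\) under every distribution on states.

\subsection{The width-one benchmark and a lower-bound template}

\begin{theorem}[{\citealp[Theorem~1.1]{Li2026}}]
\label{thm:li}
If \(\cH\) has width one, then for every \(\tau\),
\(n_{\PAC}^{\varepsilon}(\Roll_\tau(\cH))=O((\DSdim(\cH)+1)/\varepsilon)\).
\end{theorem}

At width one, \(\DSdim(\cH)\) is a leave-one-out bound
\citep{DanielyShalev2014,Pabbaraju2026}.  Conversely, a leave-one-out bound \(d\)
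implies \(\DSdim(\cH)\le2d\), because a uniformly random vertex of a pseudo-cube
is mispredicted in each coordinate with probability at least \(1/2\).  These
facts and Theorem~\ref{thm:li} are used only for comparison.

Both lower bounds will follow from the next lemma, a standard missing-mass
argument.

\begin{definition}[Hard classes]
A finite class \(\cH\) with environments \(\{0,1,\ldots,m\}\) is
\emph{\((m,T)\)-hard} if its rules all agree on environment \(0\) and there is a
distribution \(\pi\) on \(\cH\) with the following property.  For every
\(i\in[m]\), any possibly randomized prediction computed from the restriction of
\(h\sim\pi\) to the environments other than \(i\) lies outside
\(\Roll_T(h)(i,\nil)\) with probability at least \(1/6\).
\end{definition}

\begin{lemma}[From hardness to sample complexity]
\label{lem:amplify}
Let \(\cH\) be \((m,T)\)-hard with leave-one-out bound \(d_0\).  Let \(\cH^r\) be
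the class that uses an arbitrary rule of \(\cH\) on each of \(r\) disjoint copies
of the environments.  Then \(\cH^r\) has the same width as \(\cH\), has
leave-one-out bound \(rd_0\), and satisfies
\[
        n_{\PAC}^{\varepsilon}(\Roll_T(\cH^r))>\frac{rm}{48\varepsilon}
        \qquad\text{for all }\varepsilon\in(0,1/24].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
The width is unchanged, and the leave-one-out bound follows by running the rule
separately on each copy.

Draw the \(r\) rules independently from \(\pi\).  Put mass \(24\varepsilon/(rm)\)
on the root of each of the \(rm\) nonzero environments, and the remaining mass on
the root of a copy of environment \(0\).  If \(n\le rm/(48\varepsilon)\), each of
the \(rm\) roots is absent from the sample with probability at least \(1/2\).
Given that it is absent, it is mispredicted with probability at least \(1/6\).
The total mass \(Z\) of mispredicted roots among these \(rm\) therefore satisfies
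\(\E Z\ge2\varepsilon\) and \(Z\le24\varepsilon\).  It follows that
\(\Pr[Z>\varepsilon]\ge1/23\), so the learner fails with probability greater than
\(1/24\) on some target.
\end{proof}

\section{Witness trees and the main reduction}
\label{sec:reduction}

\subsection{Witness trees}

Fix \(m\ge2\), and let \(V=[m]\times\{0,1\}\) be the set of versions.  A subset of
\(V\) is \emph{full} if it contains \((k,0)\) or \((k,1)\) for every \(k\in[m]\).

\begin{definition}[Witness tree]
A witness tree of depth \(T\) is a map \(\omega:\{0,1\}^{<T}\to2^V\).  A node \(u\)
\emph{demands \(1\)} if \(\omega(u)\) is full, and \emph{demands \(0\)} if
\(\omega(u)=\emptyset\).  A path \(y\in\{0,1\}^T\) \emph{obeys} \(\omega\) if
\(y_t\) is the demanded bit whenever \(y_1\cdots y_{t-1}\) makes a demand.  The
\emph{view} of \(U\subseteq V\) is the map \(\omega[U]:u\mapsto\omega(u)\cap U\).
\end{definition}

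\begin{definition}[The class \(\cH_{m,T}\)]
\label{def:class}
The environments are \(0,1,\ldots,m\).  A rule is specified by bits
\(b_1,\ldots,b_m\) and arbitrary witness trees \(\omega_1,\ldots,\omega_m\) of
depth \(T\).  The \emph{record} of environment \(i\in[m]\) is
\[
        \kappa_i=\Bigl(b_i,\ \omega_i,\
        \bigl(\omega_j[\{(i,b_i)\}]\bigr)_{j\ne i}\Bigr).
\]
The action space consists of \(0\), \(1\), and one action for each possible
record.  The rule is
\[
        h(i,u)=
        \begin{cases}
        \{b_i,\kappa_i\},&
        \text{if \(i\in[m]\), \(u\in\{0,1\}^{<T}\), and \(u\) demands \(b_i\) in \(\omega_i\)},\\
        \{0,1\},&\text{otherwise}.
        \end{cases}
\]
A state in the first case is \emph{constrained}.
\end{definition}

The class is finite and has width two.  Only the demands equal to \(b_i\) are
enforced in environment \(i\).  This lets \(\omega_i\) be independent of \(b_i\),
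while a learner that does not know \(b_i\) still has to respect both kinds of
demand.  Labels that carry part of the description of the target go back to
\citet{DanielyEtAl2015}.  Preparing data for both values of a secret bit, and
handing out only one of the two, is borrowed from garbled circuits
\citep{Yao1986}.

\subsection{From witness trees to the main theorem}

\begin{theorem}[Single steps are easy]
\label{thm:local}
For all \(m\) and \(T\), the class \(\cH_{m,T}\) has leave-one-out bound \(2\).
This bound is attained by a deterministic rule that always predicts \(0\) or
\(1\).
\end{theorem}

\begin{theorem}[Witness trees can be hard to obey]
\label{thm:global}
For every \(m\ge2\) there is an integer \(T_m=O(m^7\log^2m)\) with the following
property.  For every \(T\ge T_m\), there is a distribution on witness trees of
depth \(T\) such that
\[
        \Pr\bigl[Y(\omega[U])\text{ obeys }\omega\bigr]\le\frac12
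\]
for every \(U\subseteq V\) with \(|U|<m\) and \(V\setminus U\) full, and every
function \(Y\) from views to paths.
\end{theorem}

We prove these theorems in Sections~\ref{sec:local} and~\ref{sec:global}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first show that \(\cH_{m,T}\) is \((m,T)\)-hard when \(T\ge T_m\).  Draw the bits
uniformly and the trees from the distribution in Theorem~\ref{thm:global}, all
independently.  Fix \(i\in[m]\), and condition on \((b_k,\omega_k)_{k\ne i}\) and
on the predictor's randomness.  Put \(U=\{(k,b_k):k\ne i\}\).  Then \(|U|=m-1\)
and \(V\setminus U\) is full.

The restriction of \(h\) to environment \(k\in[m]\) is determined by \(\kappa_k\).
Under our conditioning, the records \((\kappa_k)_{k\ne i}\) are determined by
\(\omega_i[U]\).  So the prediction \(y\) is a function of \(\omega_i[U]\), and it
does not depend on \(b_i\).

Fix \(\omega_i\), and suppose that \(y\) is a valid trace for both values of
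\(b_i\).  The only record that can be valid in environment \(i\) is \(\kappa_i\),
which changes with \(b_i\), so \(y\) is binary.  Each demand along \(y\) is
enforced for one of the two values of \(b_i\), so \(y\) obeys \(\omega_i\).  By
Theorem~\ref{thm:global}, with probability at least \(1/2\) over \(\omega_i\) the
prediction is therefore invalid for some value of \(b_i\).  Its error probability
is at least \(1/4\), which proves hardness.

Given large \(T\), choose \(m=\Omega((T/\log^2T)^{1/7})\) with \(m\ge2\) and
\(T_m\le T\).  Apply Theorem~\ref{thm:local} and Lemma~\ref{lem:amplify} with
\(r=\lfloor d/2\rfloor\).
\end{proof}

\begin{corollary}[Rollout does not preserve learnability]
\label{cor:unlearnable}
There are a countable class \(\cH\) of width two with leave-one-out bound \(2\)
and a length function \(\tau\) such that
\(n_{\PAC}^{1/24}(\Roll_\tau(\cH))=\infty\).
\end{corollary}

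\begin{proof}[Proof of Corollary~\ref{cor:unlearnable}]
Take one block of environments for each \(m\ge2\), with \(\tau=T_m\) on block
\(m\), and take the union of the action spaces.  A rule of \(\cH\) follows
Definition~\ref{def:class} on one block and equals \(\{0,1\}\) on all other
blocks.  Run the rule of Theorem~\ref{thm:local} separately on each block.  It
predicts only bits, so it makes at most two mistakes in total.  For every \(m\),
Lemma~\ref{lem:amplify} applied to block \(m\) shows that more than \(m/2\)
examples are necessary.
\end{proof}

\section{Single steps are easy to learn}
\label{sec:local}

This section proves Theorem~\ref{thm:local}.  As in the one-inclusion method of
\citet{HausslerLittlestoneWarmuth1994}, we represent each ambiguous prediction by
an edge of a graph and then orient the graph.

\subsection{The flip graph}

\begin{definition}[Configurations and flips]
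Let \(I\subseteq[m]\) be nonempty.  A \emph{configuration} on \(I\) is a family
\((\beta_k,A_k)_{k\in I}\), with \(\beta_k\in\{0,1\}\) and
\(A_k\subseteq(I\setminus\{k\})\times\{0,1\}\), such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if \(\beta_k=0\), then \(A_k=\emptyset\);
\item if \(\beta_k=1\), then \(A_k\) contains a version of every
\(j\in I\setminus\{k\}\).
\end{enumerate}
Coordinate \(k\) is \emph{open} if \(A_k\) contains no version \((j,\beta_j)\).
Equivalently, \((\beta_k,A_k)\) is one of
\[
        (0,\emptyset)
        \qquad\text{and}\qquad
        \bigl(1,\{(j,1-\beta_j):j\in I\setminus\{k\}\}\bigr).
\]
A \emph{flip} at an open coordinate exchanges these two values and leaves the
other coordinates unchanged.  It is \emph{upward} if it changes \(\beta_k\) from
\(0\) to \(1\), and \emph{downward} otherwise.  The undirected graph \(\Gamma_I\)
joins configurations that differ by a flip.
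\end{definition}

Each vertex has at most one edge per coordinate.  An upward flip stores all the
other bits in \(A_k\), so it can be undone only when those bits have the stored
values.

\begin{lemma}[The flip graph is \(2\)-degenerate]
\label{lem:degenerate}
Every nonempty subgraph of \(\Gamma_I\) has a vertex of degree at most two.
Consequently, \(\Gamma_I\) has an orientation with all outdegrees at most two.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:degenerate}]
Suppose a subgraph has minimum degree at least three.  Then it contains an
infinite walk in which each step avoids two coordinates: the one flipped in the
previous step, and the one in the most recent downward flip.  Let
\(\beta^0,\beta^1,\ldots\in\{0,1\}^I\) be the bit vectors along this walk.  We
prove by induction that they are all distinct, which is impossible.

Assume that \(\beta^0,\ldots,\beta^t\) are distinct.  Consider a downward flip of
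a coordinate \(k\) from time \(s\) to time \(s+1\), where \(s\le t\).  We claim that
\(k\) was never flipped before.  Otherwise its previous flip was upward, from
some time \(r\) to time \(r+1\), and \(r+1<s\) by the choice of the walk.  The set
\(A_k\) is the same at times \(r+1\) and \(s\), and at both times \(k\) is open with
\(\beta_k=1\).  This forces \(\beta^{r+1}=\beta^s\), a contradiction.

If there is no downward flip up to time \(t+1\), then the Hamming weights
strictly increase and \(\beta^{t+1}\) is new.  Otherwise, let the last such flip
be at coordinate \(k\), from time \(s\) to time \(s+1\).  By the claim,
\(\beta_k=1\) at times \(0,\ldots,s\).  By the choice of the walk, \(\beta_k=0\) at
times \(s+1,\ldots,t+1\), and over these times the Hamming weights strictly
increase.  Again \(\beta^{t+1}\) is new.

For the orientation, repeatedly delete a vertex of degree at most two, directing
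its remaining edges away from it.
\end{proof}

\subsection{From the orientation to a predictor}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For every \(I\), fix an orientation from Lemma~\ref{lem:degenerate}.  Let the
query be \(x_p=(i,u)\).  If \(i=0\) or \(u\notin\{0,1\}^{<T}\), predict \(0\).
Otherwise apply the first of the following cases that fits.  Note that a revealed
state is constrained exactly when its valid set contains a record.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item If a revealed constrained state lies in environment \(i\), predict the bit
\(b_i\) in its record.
\item Let \(I\) consist of \(i\) and all environments that contain a revealed
constrained state.  If \((k,b_k)\in\omega_i(u)\) for some
\(k\in I\setminus\{i\}\), predict \(1\).  This condition can be read from
\(\kappa_k\).
\item For \(k\in I\setminus\{i\}\), let \((k,u_k)\) be the first constrained state
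of environment \(k\) in the tuple, and use \(\kappa_k\) to compute
\begin{equation}
\label{eq:configuration}
        \beta_k=b_k,
        \qquad
        A_k=\omega_k(u_k)\cap\bigl((I\setminus\{k\})\times\{0,1\}\bigr).
\end{equation}
There are exactly two completions to a configuration in which \(i\) is open, and
they form an edge of \(\Gamma_I\).  Predict the value of \(\beta_i\) at the head of
this edge.
\end{enumerate}

Fix a target and a tuple.  Both bits are valid at unconstrained states, so
mistakes occur only at constrained states.  Let \(I^\star\) be the set of
environments containing a constrained state of the full tuple; we may assume it
is nonempty.  Applying \eqref{eq:configuration} with \(I=I^\star\) to every
\(k\in I^\star\) defines a configuration \(z^\star\), because \(u_k\) demands
\(b_k\).

Suppose \(x_p=(i,u)\) is constrained.  Case (1) is correct.  In case (2),
\(\omega_i(u)\) is nonempty, so \(u\) does not demand \(0\).  Hence \(b_i=1\), and
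the prediction is correct.  In case (3), \(p\) is the only constrained position in
environment \(i\), we have \(I=I^\star\), and \(i\) is open in \(z^\star\).  The rule
uses the edge of \(z^\star\) in coordinate \(i\), and it errs only if that edge is
directed away from \(z^\star\).  Different positions in case (3) use different
edges, so there are at most two mistakes.
\end{proof}

\section{Witness trees can be hard to obey}
\label{sec:global}

This section proves Theorem~\ref{thm:global}.  We first give a fingerprinting
code whose score involves no secret parameter.  We then make its guarantee hold
for every view, and finally place independent copies of it throughout a tree.
Put
\[
        N=|V|=2m,\qquad
        c=\Bigl(4\sum_{j=1}^{N-1}\frac1j\Bigr)^{-1},\qquad
        q=\lceil32N^2/c\rceil,\qquad
        \Delta=8Nq,\qquad
        L=8Nq^2.
\]
Thus \(L=O(m^5\log^2m)\), and
\begin{equation}
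\label{eq:parameters}
        L\ge128N,
        \qquad
        \frac{\Delta^2}{2L}=4N,
        \qquad
        \frac{cL}{8N}\ge4N\Delta.
\end{equation}

\subsection{A fingerprinting code}

For a matrix \(W\in\{0,1\}^{V\times[L]}\) and a set \(S\subseteq V\), write \(W_S\)
for the rows indexed by \(S\).  An \emph{answer} is a vector \(a\in\{0,1\}^L\).  It
is \emph{feasible} if \(a_t=1\) on every all-one column of \(W\) and \(a_t=0\) on
every all-zero column.  The \emph{score} of row \(v\) is
\[
        \sigma_v=\sum_{t=1}^La_tW(v,t).
\]

\begin{definition}[Tracing and escape]
Let \(S\subsetneq V\).  An answer is \emph{traced} for \((W,S)\) if the scores of
the rows outside \(S\) differ from one another by at most \(\Delta\), and some row
in \(S\) has score at least \(3N\Delta\) above all of them.  It \emph{escapes}
\((W,S)\) if it is feasible and not traced.  In particular, every feasible answer
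escapes \((W,\emptyset)\).
\end{definition}

The next lemma is a variant of the correlation arguments of \citet{Tardos2008}
and \citet{DworkEtAl2015}.

\begin{lemma}[Escape is unlikely]
\label{lem:code}
There is a distribution \(P\) on matrices such that, for every \(S\subsetneq V\)
and every function \(a=a(W_S)\),
\[
        P\bigl[a(W_S)\text{ escapes }(W,S)\bigr]<4^{-N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let \(B(s,t)=(s-1)!\,(t-1)!/(s+t-1)!\).  The columns of \(W\) are independent
copies of a vector \(w\in\{0,1\}^V\).  Each of the two constant vectors has
probability \(1/4\), and each vector with \(j\) ones, \(0<j<N\), has probability
\(cB(j,N-j)\).  The nonconstant vectors have total mass
\(c\sum_{j=1}^{N-1}N/(j(N-j))=1/2\), as required.  The law of \(w\) is invariant
under permuting coordinates and under complementing all bits.

Since \(B(s,t)=B(s+1,t)+B(s,t+1)\), downward induction on \(g\) shows that a
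nonconstant pattern with \(s\) ones on any \(g\) coordinates has probability
\(cB(s,g-s)\).  Let \(g=|S|\ge1\) and \(v\notin S\).  If \(w_S\) has \(s\) ones and
\(0<s<g\), then
\[
        \E[w_v\mid w_S]=\frac{B(s+1,g-s)}{B(s,g-s)}=\frac sg.
\]
Each constant pattern on \(S\) has probability between \(1/4\) and \(1/2\), and
\(\Pr[w_S\equiv1,\ w_v=0]=cB(g,1)=c/g\).  Hence there is an \(\alpha\ge2c/N\), the
same for all \(v\notin S\), such that
\[
        \E[w_v\mid w_S\equiv1]=1-\alpha,
        \qquad
        \E[w_v\mid w_S\equiv0]=\alpha.
\]

If \(S=\emptyset\), the answer is fixed, and it is feasible with probability
\((3/4)^L<4^{-N}\).  Assume now that \(S\ne\emptyset\).  Let \(n_1\) be the number
of all-one columns of \(W_S\).  By Hoeffding's inequality, \(n_1\ge L/8\) except
with probability \(e^{-L/32}\).  Condition on a value of \(W_S\) with
\(n_1\ge L/8\).  The answer is now fixed, and the columns remain independent.  Let
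\(n_{\ne}\) be the number of constant columns of \(W_S\) on which \(a\) differs from
the constant.

A column that is constant on \(S\) is constant on \(V\) with conditional
probability at least \(1/2\).  So if \(n_{\ne}\ge L/16\), the answer is feasible
with probability at most \(2^{-L/16}\).

If \(n_{\ne}<L/16\), let \(M=\E[\sigma_v\mid W_S]\), which is the same for all
\(v\notin S\).  Nonconstant columns of \(W_S\) contribute equally to \(M\) and to
the average score in \(S\).  The constant columns give
\[
        \frac1g\sum_{v\in S}\sigma_v-M
        =\alpha(n_1-n_{\ne})
        \ge\frac{cL}{8N}
        \ge4N\Delta.
\]
By Hoeffding's inequality and \eqref{eq:parameters}, all scores outside \(S\) are
within \(\Delta/2\) of \(M\) except with probability \(2Ne^{-4N}\).  When they are,
the answer is traced.  Altogether, the escape probability is at most
\[
        e^{-L/32}+2^{-L/16}+2Ne^{-4N}\le(2N+2)e^{-4N}<4^{-N}.\qedhere
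\]
\end{proof}

\subsection{Security for every view}

Lemma~\ref{lem:code} averages over the visible rows.  This is too weak for our
purpose, since a learner can steer toward a node where those rows are atypical.
We remove all views that would help it.

\begin{lemma}[Pruning the code]
\label{lem:pruning}
There is a distribution \(Q\) on matrices such that, for every \(S\subsetneq V\),
every \(\xi\) with \(Q[W_S=\xi]>0\), and every answer \(a\),
\[
        Q\bigl[a\text{ escapes }(W,S)\bigm|W_S=\xi\bigr]\le\frac1N.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pruning}]
Start with \(\Omega\) equal to the support of \(P\).  As long as possible, choose
\((S,\xi,a)\) such that \(\Omega_{S,\xi}=\{W\in\Omega:W_S=\xi\}\) is nonempty and
\[
        P\bigl[a\text{ escapes }(W,S)\bigm|W\in\Omega_{S,\xi}\bigr]>\frac1N,
\]
and delete \(\Omega_{S,\xi}\) from \(\Omega\).  Each pair \((S,\xi)\) is chosen at
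most once, so the process terminates.

For a fixed \(S\), the chosen answers define a function of \(\xi\), which we extend
arbitrarily to all views.  The mass deleted at \((S,\xi,a)\) is at most
\(N\cdot P[W_S=\xi,\ a\text{ escapes }(W,S)]\).  By Lemma~\ref{lem:code}, the
total mass deleted for this \(S\) is less than \(N4^{-N}\).  Summing over \(S\)
gives less than \(N2^{-N}<1\).  Thus the final \(\Omega\) is nonempty, and
\(Q=P[\,\cdot\mid\Omega]\) has the required property.
\end{proof}

\subsection{From the code to a witness tree}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Put \(T_m=2mNL=O(m^7\log^2m)\).  It suffices to treat \(T=T_m\), since all deeper
nodes can be given the fixed set \(\{(1,0)\}\), which makes no demand.

\medskip\noindent\emph{Construction.}
Divide each path into \(m\) \emph{rounds}, and each round into \(N\) \emph{slots}
of \(2L\) steps.  For every node \(p\) at which a round starts and every slot
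\(s\in[N]\), draw an independent matrix \(W^{p,s}\sim Q\).  Each such node \(p\)
also carries pairwise disjoint \emph{groups}
\(G^p_1,\ldots,G^p_N\subseteq V\).  At the root, the first group is \(V\) and the
others are empty.

Consider slot \(s\) of the round starting at \(p\), and abbreviate \(G=G^p_s\) and
\(W=W^{p,s}\).  The slot has two parts.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item At the \(t\)-th of its first \(L\) steps, the witness set is
\(\{v\in G:W(v,t)=1\}\).  The bits of the path in these steps form an answer
\(a\), which defines scores \(\sigma_v\).
\item Its last \(L\) steps are indexed by \(j=0,\ldots,L-1\).  At step \(j\), the
witness set is \(\{v\in G:\sigma_v\in K_j\}\), where
\(K_j=[j\Delta,(j+2)\Delta)\).
\end{enumerate}
A \emph{run} is a maximal nonempty interval \(\{j_1,\ldots,j_2\}\) of indices in
the second part at which the path has bit \(1\).  It defines the \emph{child}
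\[
        \{v\in G:j_1\Delta\le\sigma_v<(j_2+2)\Delta\}.
\]
The next run starts at \(j_2+2\) or later, so different runs define disjoint
children.  At the end of the round, list all pairs (slot, run) in lexicographic
order.  This list depends only on the path.  The children of its first \(N\)
entries are the groups of the next round; if there are fewer entries, add empty
groups.  This defines \(\omega\) at every node.

\medskip\noindent\emph{What the view reveals.}
Fix \(U\) as in the theorem.  In order of increasing depth of \(p\), expose the
rows of \(W^{p,s}\) indexed by \(U\cap G^p_s\), for all \(p\) and \(s\).  Whether a
version belongs to a child is determined by the path, by whether it belongs to
the parent group, and, if it does, by its own row in the parent's matrix.  Hence
each set \(U\cap G^p_s\) is determined by rows exposed earlier.  The collection
\(\cR\) of all exposed rows also determines \(\omega[U]\).

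The event that \(\cR\) takes a given value simply prescribes a fixed set of rows in
each matrix.  Therefore, conditional on \(\cR\), the matrices remain independent,
and each has law \(Q\) conditioned on its own exposed rows.  Condition on \(\cR\).
The path \(y=Y(\omega[U])\) is now fixed.

\medskip\noindent\emph{Escape events.}
Let \(H=V\setminus U\).  For \(r\in[m]\), let \(E_r\) be the following event: in
round \(r\) along \(y\), some group \(G\) contains \(H\), and the answer of \(y\) in
its slot escapes \((W,G\cap U)\), where \(W\) is the matrix of that slot.  At most
one group contains \(H\), and its slot is determined by the matrices of earlier
rounds.  Conditioning on those matrices and applying Lemma~\ref{lem:pruning}
gives \(\Pr[E_r\mid\cR]\le1/N\).  So the probability that some \(E_r\) occurs is at
most \(m/N=1/2\).

\medskip\noindent\emph{An obedient path must escape.}
Suppose that \(y\) obeys \(\omega\) and no \(E_r\) occurs.  We show by induction that
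round \(r\) has a group \(G\) with
\begin{equation}
\label{eq:invariant}
        H\subseteq G,
        \qquad
        |G\cap U|\le m-r.
\end{equation}
This holds for \(r=1\), with \(G=V\).

Assume \eqref{eq:invariant} holds in round \(r\).  Since \(H\) is full, so is \(G\).
In the slot of \(G\), an all-one column therefore demands \(1\), and an all-zero
column demands \(0\).  The answer is thus feasible.  As \(E_r\) does not occur, the
answer is traced: the scores of \(H\) lie within \(\Delta\) of one another, and some
\(v^\star\in G\cap U\) has score at least \(3N\Delta\) above all of them.

Put \(j=\lfloor\min_{v\in H}\sigma_v/\Delta\rfloor\le L-1\).  The window \(K_j\)
contains all scores of \(H\), so its node demands \(1\).  Hence \(j\) lies in a run,
and the child \(G'\) of this run contains \(H\).  Because \(y\) obeys \(\omega\), every
window answered with \(1\) contains the score of a member of the slot's group.
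Each score lies in at most two windows, so the run has at most \(2N\) indices.  The
scores in \(G'\) therefore differ by less than \((2N+1)\Delta\le3N\Delta\), and
\(v^\star\notin G'\).

For the same reason, every child produced in this round, in any slot, is
nonempty.  The children are disjoint, so there are at most \(N\) of them and none is
discarded.  If \(r<m\), then \(G'\) satisfies \eqref{eq:invariant} in round \(r+1\).

In round \(m\), the argument still produces \(v^\star\in G\cap U\), whereas
\eqref{eq:invariant} says that \(G\cap U\) is empty.  This contradiction shows that
\(y\) can obey \(\omega\) only if some \(E_r\) occurs.
\end{proof}

\section{The quadratic lower bound for unrestricted width}
\label{sec:quadratic}

With large valid sets, a rule can make the learner use up its training examples
directly.  In the next construction, each step must either spend tickets from
\(T\) training prompts or accept a risk of \(1/T\).  A ticket cannot be spent twice.
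The local problem stays easy because a history that has spent a prompt's ticket
also displays that prompt's secret.

\begin{theorem}[A quadratically hard class]
\label{thm:tickets}
For every \(T\ge2\), there is an \((m,T)\)-hard class with
\(m=\lfloor T^2/2\rfloor+1\) and leave-one-out bound \(1\).
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tickets}]
\emph{Construction.}
Put \(D=4mT^2\).  A rule is specified by \emph{secrets} \(b_i\in[D]\),
\emph{tickets} \(z_{i,k,\beta}\in[D]\), and \emph{forbidden symbols}
\(s_{i,t}\in[T]\).  Here \(i,k\in[m]\) are distinct, \(\beta\in[D]\), and
\(t\in[T]\).  The record of environment \(i\) is
\[
        \kappa_i=\bigl(b_i,\ (z_{i,k,\beta})_{k,\beta},\ (s_{i,t})_t,\
        (z_{j,i,b_i})_{j\ne i}\bigr).
\]
An action is either a record or an \emph{ordinary action} \((C,F,s)\).  In an
ordinary action, \(C\subseteq[D]\) has size at most \(mT\), the set
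\(F\subseteq[m]\times[D]\times[D]\) consists of at most \(T\) triples with distinct
first entries, and \(s\in[T]\).  A pair \((k,\beta)\) is \emph{spent} in a history
\(u\) if some ordinary action in \(u\) contains a triple \((k,\beta,z)\).

Call a state \((i,u)\) \emph{active} if \(i\in[m]\) and \(|u|<T\).  At an inactive
state, the valid actions are all the ordinary actions.  At an active state
\((i,u)\), they are \(\kappa_i\) and the ordinary actions that satisfy at least one
of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \(b_i\in C\);
\item \(|F|=T\), and every \((k,\beta,z)\in F\) has \(k\ne i\), has \((k,\beta)\)
unspent in \(u\), and has \(z=z_{i,k,\beta}\);
\item \(s\ne s_{i,|u|+1}\).
\end{enumerate}

\medskip\noindent\emph{The leave-one-out bound.}
At an inactive query, predict any ordinary action.  Let the query \((i,u)\) be
active.  If another active position lies in environment \(i\), read \(b_i\) from its
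record and satisfy (a).  Otherwise, call the first active position of each
environment its \emph{representative}, and predict \((C,F,s)\) as follows.
\begin{itemize}[itemsep=2pt]
\item Let \(C\) contain every \(\beta\) such that \((i,\beta)\) is spent in the history
of another environment's representative.  Each history contributes fewer than \(T\)
values, so \(|C|\le mT\).
\item If at least \(T\) other environments \(k\) have a representative and have
\((k,b_k)\) unspent in \(u\), let \(F\) consist of \(T\) of the triples
\((k,b_k,z_{i,k,b_k})\), read from their records.  Otherwise let \(F=\emptyset\).
\item Choose \(s\) uniformly from \([T]\).
\end{itemize}
Call an active position \emph{bad} if the prediction there fails (a).  A bad
position in environment \(k\) is the representative of \(k\), and \((k,b_k)\) is
unspent at every other representative.  If there are more than \(T\) bad positions,
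each of them can therefore use the tickets of \(T\) others, so it satisfies (b).  If
there are at most \(T\), each fails (c) with probability \(1/T\).  In both cases the
expected number of mistakes is at most one.

\medskip\noindent\emph{Hardness.}
Draw all parameters independently and uniformly.  Fix \(i\), and condition on
\((\kappa_k)_{k\ne i}\) and on the predictor's randomness.  These records determine
the rule outside environment \(i\), so the predicted trace \(y\) is fixed.  We may
assume it has length \(T\).  The secret \(b_i\), the tickets \(z_{i,k,\beta}\) with
\(\beta\ne b_k\), and the symbols \(s_{i,t}\) remain independent and uniform.

Say that \(y\) is \emph{lucky} if \(b_i\) lies in one of its sets \(C\), or \(b_i\) is
the first entry of a record in \(y\), or \(y\) contains a triple
\((k,\beta,z_{i,k,\beta})\) with \(k\ne i\) and \(\beta\ne b_k\).  This has
probability at most \((mT^2+T^2)/D\le1/2\).

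Condition on values of \(b_i\) and the tickets for which \(y\) is not lucky.  If \(y\)
contains a record, it is invalid.  Otherwise no step satisfies (a), and each step
that satisfies (b) spends \(T\) new pairs of the form \((k,b_k)\) with \(k\ne i\).
There are at most \((m-1)/T\le T/2\) such steps.  Every other step must satisfy (c),
and they all do so with probability at most \((1-1/T)^{T/2}\le e^{-1/2}\).  Thus
\(y\) is invalid with probability at least \((1-e^{-1/2})/2>1/6\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
For the lower bound, apply Lemma~\ref{lem:amplify} with \(r=d\) to the class in
Theorem~\ref{thm:tickets}, and use \(m\ge T^2/2\).  The upper bound is
Proposition~\ref{prop:upper-general}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Breaking ties in advance.}
A natural way to recover Theorem~\ref{thm:li} is to select one action from each
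valid set, by a fixed function of the state and the set, and to imitate the
selected trace.  That trace can be computed from a training example, so
Theorem~\ref{thm:li} applies to the selected class.  It follows that, for the
classes constructed here and large \(T\), every such selection has DS dimension
polynomial in \(T\).  Finding some valid action is easy in these classes, but no
convention for choosing one is easy to learn.

\paragraph{The exponent and the alphabet.}
Two gaps remain.  First, we have not optimized the exponent \(1/7\), and we do not
know whether the upper bound \(O(dT/\varepsilon)\) is attained at width two.
Second, although each state in Theorem~\ref{thm:two} has only two valid actions,
the records make the action space doubly exponential in \(T\).
Theorem~\ref{thm:li} holds for action spaces of any size, so the comparison is on
equal terms.  Our proofs do not decide whether polynomial length dependence can
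occur over a fixed alphabet.

\section{Conclusion}
\label{sec:conclusion}

For general action spaces, width one is the largest width at which the local
sample complexity controls that of rollout independently of length.  A second
valid action can make the cost polynomial in the length, even when all valid traces
of the training prompts are revealed.  With arbitrarily many valid actions the
worst-case cost is quadratic, and learning each step separately on fresh data is
optimal up to a constant factor.

\appendix
\section{Upper bounds}
\label{app:upper}

Both bounds use standard methods and the local learner described after
Definition~\ref{def:loo}.  The first uses forward training
\citep{RossBagnell2010}.

\begin{proposition}[Arbitrary width]
\label{prop:upper-general}
If \(\cH\) has leave-one-out bound \(d\ge1\), then
\(n_{\PAC}^{\varepsilon}(\Roll_T(\cH))=O(dT^2/\varepsilon)\).
\end{proposition}

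\begin{proof}[Proof of Proposition~\ref{prop:upper-general}]
Split the sample into \(T\) blocks of size \(n_0=\lceil24dT/\varepsilon\rceil\).  We
construct predictors \(f_1,\ldots,f_T:\cX\to\cA\), and use \(f_t\) at step \(t\).
Given \(f_1,\ldots,f_{t-1}\), run them from each start state in block \(t\).  Keep
the runs whose first \(t-1\) actions are valid.  The training labels determine the
valid sets at the states these runs reach.  Train the local learner on those states
to obtain \(f_t\).

Condition on \(f_1,\ldots,f_{t-1}\), and add the run from an independent test state.
Suppose \(j\ge1\) of these \(n_0+1\) runs are valid so far.  The test run is among
them with probability \(j/(n_0+1)\).  Given which runs are valid, their states are
independent and identically distributed, so in that case \(f_t\) errs on the test
run with probability at most \(d/j\).  Hence the first invalid test action occurs at
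step \(t\) with probability at most \(d/(n_0+1)\).  The expected trace error is at
most \(dT/(n_0+1)\le\varepsilon/24\), and Markov's inequality finishes the proof.
\end{proof}

The second bound uses multiplicative weights
\citep{LittlestoneWarmuth1994,FreundSchapire1997}.  Let \(\cH^{\times T}\) be the
full-label list class, whose members are the maps
\((x_1,\ldots,x_T)\mapsto h(x_1)\times\cdots\times h(x_T)\) for \(h\in\cH\).

\begin{proposition}[Width two]
\label{prop:upper-two}
If \(\cH\) has width at most two and leave-one-out bound \(d\ge1\), then
\[
        n_{\PAC}^{\varepsilon}(\Roll_T(\cH))=O\!\left(\frac{dT}{\varepsilon}\right),
        \qquad
        n_{\PAC}^{\varepsilon}(\cH^{\times T})
        =O\!\left(\frac{d\log(2T)}{\varepsilon}\right).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper-two}]
Associate a set \(Z(x)\) of at most \(M\) states with each input \(x\).  For a list,
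take its entries, so that \(M=T\).  For a rollout, take the states reached from \(x\)
by valid strings shorter than \(T\), so that \(M=2^T\).  In both cases a training
example reveals \(Z(x)\) and the valid sets on it.  A function \(f:\cX\to\cA\) that
is valid throughout \(Z(x)\) gives a correct prediction on \(x\).

Use \(R=\lceil10\ln(2M)\rceil\) blocks of size
\(n_0=\lceil240d/\varepsilon\rceil\).  Given \(f_1,\ldots,f_{j-1}\), assign weight
\(2^k\) to a state at which \(k\) of them are invalid.  For each \(x\) in block \(j\),
draw one state from \(Z(x)\) with probability proportional to its weight.  Train the
local learner on the drawn states to obtain \(f_j\).  Finally, let \(f\) be the
plurality vote of \(f_1,\ldots,f_R\).

For an independent test input \(x\), let \(e_j(x)\) be the fraction of the weight of
\(Z(x)\), in round \(j\), on which \(f_j\) is invalid.  The local guarantee gives
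\(\E e_j(x)\le d/(n_0+1)\).  If fewer than \(R/3\) votes at a state are invalid, then
one of its valid actions receives more than \(R/3\) votes, so the plurality is valid.
Thus, if \(f\) is invalid somewhere in \(Z(x)\), some state has final weight at least
\(2^{R/3}\).  Round \(j\) multiplies the total weight by \(1+e_j(x)\), so
\[
        2^{R/3}\le M\exp\Bigl(\sum_{j=1}^Re_j(x)\Bigr),
        \qquad\text{and hence}\qquad
        \sum_{j=1}^Re_j(x)\ge\frac R{10}.
\]
By Markov's inequality, the expected error is at most
\(10d/(n_0+1)\le\varepsilon/24\).  A second application gives the PAC guarantee with
\(Rn_0=O(d\log(2M)/\varepsilon)\) examples.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Altabaa et~al.(2026)]{AltabaaLaffertyMontasser2026}
A.~Altabaa, J.~Lafferty, and O.~Montasser.
Optimal autoregressive chain-of-thought learning via bagging.
arXiv:2611.21597, 2026.

\bibitem[Boneh and Shaw(1998)]{BonehShaw1998}
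D.~Boneh and J.~Shaw.
Collusion-secure fingerprinting for digital data.
\emph{IEEE Transactions on Information Theory}, 44(5):1897--1905, 1998.

\bibitem[Daniely et~al.(2015)]{DanielyEtAl2015}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Daniely and Shalev-Shwartz(2014)]{DanielyShalev2014}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{COLT}, 2014.

\bibitem[Doron-Arad et~al.(2026)]{DoronAradMehalelMossel2026}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
Stochastic autoregressive learning.
arXiv:2608.07224, 2026.

\bibitem[Dwork et~al.(2015)]{DworkEtAl2015}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
Robust traceability from trace amounts.
In \emph{FOCS}, 2015.

\bibitem[Elder(2016)]{Elder2016}
S.~Elder.
Challenges in Bayesian adaptive data analysis.
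arXiv:1604.02492, 2016.

\bibitem[Freund and Schapire(1997)]{FreundSchapire1997}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[Hanneke et~al.(2026a)]{HannekeMehalelMoran2026}
S.~Hanneke, I.~Mehalel, and S.~Moran.
Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end.
arXiv:2604.12013, 2026a.

\bibitem[Hanneke et~al.(2026b)]{HannekeEtAl2026Multiple}
S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang.
PAC learning with multiple correct answers.
arXiv:2611.05133, 2026b.

\bibitem[Hardt and Ullman(2014)]{HardtUllman2014}
M.~Hardt and J.~Ullman.
Preventing false discovery in interactive data analysis is hard.
In \emph{FOCS}, 2014.

\bibitem[Haussler et~al.(1994)]{HausslerLittlestoneWarmuth1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
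Predicting \(\{0,1\}\)-functions on randomly drawn points.
\emph{Information and Computation}, 115(2), 1994.

\bibitem[Joshi et~al.(2025)]{Joshi2025}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro.
A theory of learning with autoregressive chain of thought.
In \emph{COLT}, 2025.

\bibitem[Li(2026)]{Li2026}
Z.~Li.
The optimal sample complexity of learning autoregressive chain-of-thought.
arXiv:2607.07423, 2026.

\bibitem[Littlestone and Warmuth(1994)]{LittlestoneWarmuth1994}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2), 1994.

\bibitem[Nissim et~al.(2023)]{NissimStemmerTsfadia2023}
K.~Nissim, U.~Stemmer, and E.~Tsfadia.
Adaptive data analysis in a balanced adversarial model.
arXiv:2305.15452, 2023.

\bibitem[Pabbaraju(2026)]{Pabbaraju2026}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning.
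arXiv:2604.24749, 2026.

\bibitem[Ross and Bagnell(2010)]{RossBagnell2010}
S.~Ross and J.~A. Bagnell.
Efficient reductions for imitation learning.
In \emph{AISTATS}, 2010.

\bibitem[Steinke and Ullman(2015)]{SteinkeUllman2015}
T.~Steinke and J.~Ullman.
Interactive fingerprinting codes and the hardness of preventing false discovery.
In \emph{COLT}, 2015.

\bibitem[Tardos(2008)]{Tardos2008}
G.~Tardos.
Optimal probabilistic fingerprint codes.
\emph{Journal of the ACM}, 55(2), 2008.

\bibitem[Yao(1986)]{Yao1986}
A.~C. Yao.
How to generate and exchange secrets.
In \emph{FOCS}, 1986.

\end{thebibliography}

\end{document}
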